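# Median-of-Means Convex Clustering as Computed: Small-Step Limits of Adam and a Sharp Threshold for Large Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The COMET method of De et al. combines convex clustering with a median of means over $l$ random bins of size $b=n/l$. Its error bound is proved for exact minimizers, but the method is run with Adam. We study how far the bound extends to the computed output, assuming small steps, long runs, bounded data, bounded weighted degrees and inactive clipping.

Suppose first that $\kappa=l(1-\beta_2)$ is fixed, Adam's stabilizer $\epsilon$ is negligible, and $1\ll l\ll n^{2/3}/\log^{4/3}n$. The output then converges to a Laplacian smoother with an inflated penalty. The inflation is $2/(2-\kappa)$ for $\kappa<2$, $\frac12\log l$ for $\kappa=2$, and of order $l^{(\kappa-2)/4}$ for $\kappa>2$. In this range, the bound extends up to a constant factor and a vanishing term if and only if $\kappa<2$.

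If instead $\beta_2$ and $b\sqrt\epsilon$ are fixed and $\log n\ll b\ll n$, the limit solves a Huber-type problem. For the bounded bins of the original proposal we prove a lower bound only. With $b$ and $\beta_2$ fixed, there are a noiseless planar data set and a penalty level at which the output exceeds the bound by a factor of order at least $\min\{e^{cn},\epsilon^{-1/2}\}$.

## I. Introduction

Convex clustering gives each observation $\mathbf x_i\in\mathbb R^d$ its own centroid $\mathbf u_i$, called an agent, and penalizes differences between neighbouring agents [2], [3]. De et al. [1] replace its data-fit term by a median of means (MoM). For a partition of the $n$ observations into $l$ bins of size $b$, the objective they analyse is

$$
C(U)=\operatorname*{Median}_{\text{bins }B}\ \frac1{2b}\sum_{i\in B}\|\mathbf x_i-\mathbf u_i\|^2+\frac\gamma2\sum_{i<j}w_{ij}\|\mathbf u_i-\mathbf u_j\|^2. \tag{I.1}
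$$

Suppose that each entry of the data matrix $X$ is within $\sigma$ of the corresponding entry of a target $U^*$. Let $\hat B$ be the median bin at $U$, and put

$$
\mathrm{Err}(U)=\frac1{bd}\sum_{i\in\hat B}\|\mathbf u_i-\mathbf u_i^*\|^2,\qquad 
\mathcal R=\frac1{nd}\sum_{i<j}w_{ij}\|\mathbf u_i^*-\mathbf u_j^*\|^2,\qquad \lambda=n\gamma .
$$

A minimizer satisfies $C(U)\le C(U^*)\le \frac d2(\sigma^2+\lambda\mathcal R)$. The triangle inequality then gives

$$
\mathrm{Err}(U)\le4\sigma^2+2\lambda\mathcal R. \tag{I.2}
$$

After multiplication by $2n$, Theorem 1 of [1] bounds $\mathrm{Err}$ by a sum of nonnegative terms that includes $2\sigma^2+\lambda\mathcal R$. Thus (I.2) implies that theorem up to a factor of two. We call (I.2) *the guarantee*.

COMET does not compute a minimizer. At each step it redraws the partition and applies Adam [4] to the gradient of the median bin. A natural way to improve [1] would be to prove the guarantee for this output. We identify regimes where this is possible and construct an example showing where it is not.

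The obstruction comes from having one parameter per observation. An agent is pulled by its neighbours at every step, but by its own observation only when it lies in the median bin. Between these rare selections, Adam's second-moment estimate decays and the pull of the neighbours is amplified. The selections also depend on the positions of all the agents.

## II. Contributions

All results concern small steps and long runs, under the assumptions of Section IV.

- **Limits of the algorithm:** For sufficiently large bins, we identify the limit of the last iterate on every data set and graph. With fixed $\kappa=l(1-\beta_2)$ and negligible $\epsilon$, it is a Laplacian smoother with an explicit inflated penalty (Theorem 1). With fixed $\beta_2$ and $b\sqrt\epsilon$, it is a Huber-type smoother (Theorem 2).

- **Matching bounds:** In the first regime the guarantee extends with a factor of order $1/(2-\kappa)$ when $\kappa<2$, and with no finite factor when $\kappa\ge2$. In the second, the factor has order $\sqrt{1-\beta_2}/(b\sqrt\epsilon)$ when this ratio is at least one. The upper bounds also control the whole-sample error, with no restriction on $d$.

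- **A lower bound for every bin size:** When $\kappa$ is large and $\epsilon$ is small enough, neighbouring agents merge on average even if $\lambda$ is exponentially small in $\kappa$ (Theorem 4). The algorithm can then increase its objective from nearly zero to a constant (Theorem 5).

## III. Related Works

**Convex clustering and MoM.** Prediction bounds for exact convex clustering solutions go back to Tan and Witten [5]. Sun et al. [6] combine fusion with a Huber loss by design, whereas in Theorem 2 a similar loss is produced by the optimizer. Descent on the median bin of a redrawn partition appears in Lecué, Lerasle and Mathieu [7]. Paul et al. [8] use AdaGrad for MoM clustering with centroids shared among observations.

**Bias of Adam.** Reddi, Kale and Kumar [9] showed that a rare large gradient opposed by a frequent small one can send Adam the wrong way; see also [10], [14]. Our lower bounds rest on this mechanism. Zhang et al. [11] give problem-dependent regions of convergence and divergence. Dereich and Jentzen [12] introduced the averaged Adam vector field, whose zeros need not be minimizers [13].

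The closest work is by Kar [15], who studies the underestimation of rare tokens, identifies the same ratio $\kappa$ as the governing parameter, and gives an exact single-token fixed point. In these works the sampling does not depend on the iterate. Here it does, and we obtain a global limit for $n$ coupled agents.

**Selection bias.** We control the median by a change of measure, a device familiar from adaptive data analysis [16].

## IV. The Method under Study

Let $n=lb$ with $l\ge2$. The data are fixed. The weights are symmetric and nonnegative, may depend on the data, and satisfy $\sum_jw_{ij}\le\Delta$ for a fixed $\Delta\ge1$. Write $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. The median is the $\lceil l/2\rceil$-th smallest value, with ties broken arbitrarily.

At step $t$, COMET draws a fresh uniform partition and selects its median bin $B_t$. Given the selected bins, the coordinates evolve separately. We therefore follow one column $x\in[-1,1]^n$ of $X$. Starting from $u^{(0)}=x$, the update is

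$$
g^{(t)}_i=\frac{\mathbb 1(i\in B_t)}b\,(u_i^{(t)}-x_i)+\gamma(Lu^{(t)})_i,\qquad
u_i^{(t+1)}=u_i^{(t)}-\frac{\alpha\,\hat m_i^{(t)}}{\sqrt{\hat v_i^{(t)}+\epsilon}} .
$$

Here $\hat m^{(t)}$ and $\hat v^{(t)}$ are the averages of $g^{(j)}$ and $(g^{(j)})^2$ over $0\le j\le t$, with weights proportional to $\beta_1^{t-j}$ and $\beta_2^{t-j}$. We assume $\gamma,\epsilon>0$, $\beta_2\in(0,1)$ and $0\le\beta_1\le\beta_2$, with $\beta_1$ fixed. The relevant parameters are

$$
\lambda=n\gamma,\qquad \kappa=l(1-\beta_2),\qquad \eta=b\sqrt\epsilon .
$$

COMET also clips squared edge lengths at a level $\mu$. We omit clipping, as does the theory in [1]. By Lemma 1 it is never triggered in the limit below if $X\in[-1,1]^{n\times d}$ and $\mu>4d$.

Write $\hat u=u^{(N)}$ and $\hat U$ for the last iterates. For a fixed instance, define the *long-run expectation*

$$
\overline{\mathbb E}\,\Phi(\hat U)=\limsup_{\alpha N\to\infty,\ \alpha^2N\to0}\mathbb E\,\Phi(\hat U),
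$$

and define $\overline{\mathbb P}$ similarly. The choice $\alpha=N^{-2/3}$ is an example. Limits in $n$ are taken afterwards. Our bounds on $\mathrm{Err}(\hat U)$ hold whichever partition is used to evaluate it.

## V. Theoretical Properties

All proofs are in the supplementary material.

### A. Limits of the Iterates and Error Bounds

Let $T_1,T_2,\dots$ be a unit-rate Poisson process on $(0,\infty)$. The sum $D=\sum_ke^{-\kappa T_k}$ has a generalized Dickman law [17]. Put $\mathfrak m_s=\mathbb E(1+D)^{-s}$ and

$$
\Gamma_l=\begin{cases}
\dfrac2{2-\kappa},&\kappa<2,\\[2mm]
\dfrac12\log l,&\kappa=2,\\[2mm]
\left(\dfrac{\mathfrak m_{1/\kappa}}{\mathfrak m_{1/2}}\displaystyle\int_0^\infty\frac{dy}{\sqrt{1+y^\kappa}}\right)^{\kappa/2}(\kappa l)^{(\kappa-2)/4},&\kappa>2 .
\end{cases}
$$

**Theorem 1.** *Fix $\kappa,\Lambda>0$, and set $\beta_2=1-\kappa/l$ and $\lambda=\Lambda/\Gamma_l$. Suppose that $l\to\infty$, $l^{3/2}\log^2n=o(n)$ and $\eta\le l^{-3\kappa-4}$. Then, uniformly over the data and weights,*

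$$
\overline{\mathbb E}\ \tfrac1n\big\|\hat u-(I+\Lambda L)^{-1}x\big\|^2\to0 .
$$

The algorithm therefore behaves as least squares with fusion parameter $\Gamma_l\gamma$ in place of $\gamma$.

**Corollary 1.1.** *Suppose in addition that $\kappa<2$ and $X\in[-1,1]^{n\times d}$, with $d$ arbitrary. Then the long-run expectations of $\mathrm{Err}(\hat U)$ and $\frac1{nd}\|\hat U-U^*\|_F^2$ are at most*

$$
\frac{12}{2-\kappa}\,(\sigma^2+\lambda\mathcal R)+o(1).
$$

When $\beta_2$ is fixed, the stabilizer determines the limit. Define a convex loss with bounded derivative by $\Psi(0)=0$ and

$$
\Psi'(r)=(1-\beta_1)\sum_{j\ge0}\beta_1^j\chi_j(r),\qquad 
\chi_j(r)=\frac r{\sqrt{1+(1-\beta_2)\beta_2^jr^2/\eta^2}} .
$$

For $\beta_1=0$ this is the pseudo-Huber loss.

**Theorem 2.** *Fix $\beta_2$, $\eta$ and $\lambda$, and suppose that $l\to\infty$ and $b/\log n\to\infty$. Let $u^\circ$ minimize $\sum_i\Psi(u_i-x_i)+\frac\lambda2u^\top Lu$. Then $\overline{\mathbb E}\,\frac1n\|\hat u-u^\circ\|^2\to0$, uniformly over the data and weights.*

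**Corollary 2.1.** *Suppose in addition that $X\in[-1,1]^{n\times d}$. Then the two expectations in Corollary 1.1 are at most*

$$
6\left(1+\frac{2\sqrt{1-\beta_2}}\eta\right)(\sigma^2+\lambda\mathcal R)+o(1).
$$

### B. Loss of the Data-Fit Term

For $\kappa\ge2$, neighbouring agents merge on average at every fixed penalty level, however small. This needs much smaller bins than Theorem 1.

**Theorem 3.** *Fix $\kappa\ge2$ and $\lambda>0$, and set $\beta_2=1-\kappa/l$. If $l\to\infty$, $b/\log n\to\infty$ and $\eta\sqrt l\to0$, then $\overline{\mathbb E}\,\frac1n\hat u^\top L\hat u\to0$, uniformly over the data and weights.*

The next bound holds at every sample size and bin size.

**Theorem 4.** *If $\kappa\ge2$, then for a constant $C_\Delta$ depending only on $\Delta$,*

$$
\overline{\mathbb E}\ \tfrac1n\hat u^\top L\hat u\le C_\Delta\left[\frac1\kappa\log\frac\kappa{\min(\lambda,1)}+\left(\frac\eta{\lambda\sqrt{1-\beta_2}}\right)^{1/2}\right].
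$$

*This remains true for any rule that selects $b$ observations per step.*

## VI. Example and Results

### A. A Noiseless Planar Data Set

Let $3\mid n$. Take the points $(3j,y)$ with $1\le j\le n/3$ and $y\in\{-1,0,1\}$, and set $U^*=X$. Use the weights of [1], namely $e^{-\phi\|\mathbf x_i-\mathbf x_j\|^2}$ on the 2-nearest-neighbour graph, with $\phi\ge0$ fixed.

The graph consists of $n/3$ triangles. The first coordinate never moves, and it can be replaced by zero once the weights are computed. The example therefore satisfies our assumptions, and any clipping level $\mu>4$ is inactive.

Put $\theta=e^{-\phi}+2e^{-4\phi}$. Then $\sigma=0$ and $\mathcal R=\theta/3\le1$, so every minimizer has $\mathrm{Err}\le2\lambda$.

**Theorem 5.** *For this data set, let $\mathcal G$ be the event that $\mathrm{Err}(\hat U)<1/50$ for some partition.*

*(a) Under the hypotheses of Theorem 1, with $\kappa<2$ and $\lambda=(2-\kappa)/(2\theta)$, we have $\overline{\mathbb P}(\mathcal G)\to0$.*

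*(b) Under the hypotheses of Theorem 3, we have $\overline{\mathbb P}(\mathcal G)\to0$ for every fixed $\lambda>0$.*

*(c) There is $c=c(\phi)>0$ such that, for every bin size, $\overline{\mathbb P}(\mathcal G)\le1/10$ whenever*

$$
\kappa\ge\frac1c\qquad\text{and}\qquad\lambda\ge\max\left\{e^{-c\kappa},\ \frac\eta{c\sqrt{1-\beta_2}}\right\}.
$$

### B. Discussion

Let $A$ be the best factor for which

$$
\overline{\mathbb E}\,\mathrm{Err}(\hat U)\le A(\sigma^2+\lambda\mathcal R)+o(1)
$$

holds for all admissible instances and all fixed $\lambda$ and $\Delta$. The two corollaries and Theorem 5 with $\phi=0$ give Table I.

**Table I. The cost of extending the guarantee to the algorithm**

| Adam parameters | Bins | Best factor $A$ |
|---|---|---|
| Fixed $\kappa<2$, $\eta\le l^{-3\kappa-4}$ | $1\ll l\ll n^{2/3}/\log^{4/3}n$ | $\asymp1/(2-\kappa)$ |
| Fixed $\kappa\ge2$, $\eta\ll l^{-1/2}$ | $\log n\ll b\ll n$ | $\infty$ |
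| Fixed $\beta_2$, fixed $\eta\le\sqrt{1-\beta_2}$ | $\log n\ll b\ll n$ | $\asymp\sqrt{1-\beta_2}/\eta$ |
| Fixed $\beta_2$, fixed $\eta$ | Fixed $b$ | $\gtrsim\sqrt{1-\beta_2}/\eta$ |

For the customary $\beta_2=0.999$, the value $\kappa=2$ corresponds to 2000 bins.

The last row is the setting proposed in [1], where $\kappa$ grows linearly in $n$. At the smallest $\lambda$ allowed in part (c), the output exceeds the guarantee by a factor of order at least $\min\{e^{c'n},\epsilon^{-1/2}\}$. The failure also appears in the objective (I.1). It starts at a value of at most $\lambda$ and, outside $\mathcal G$, ends at a value of at least $1/50$.

## VII. Limitations

We take the small-step limit and give no iteration counts. Active clipping and unbounded outliers are not treated. The condition on $\eta$ in Theorem 1 has not been optimized.

The upper bounds require growing bins. Whether the guarantee extends when both $b$ and $\kappa$ are bounded remains open.

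The experiments reported in [1] use large $\gamma$, for which strong fusion is intended. Our results do not contradict them.

## VIII. Conclusion

For large bins and small steps, we have identified what COMET computes in two regimes of Adam's parameters and found the order of the factor lost in its guarantee. In the regime of Theorem 1, that factor is finite exactly when $l(1-\beta_2)<2$. For bounded bins and fixed $\beta_2$, no factor independent of $\epsilon$ is possible.

## Appendix: Supplementary Material

Constants $c,C>0$ depend only on the parameters held fixed in the theorem being proved. Terms $o(1)$ refer to $n\to\infty$ and are uniform in the data, the weights, $t$, $\alpha$ and $N$. The constant in $O_*(\cdot)$ is deterministic and may depend on everything except $t$, $\alpha$ and $N$.

### A. The Adam update rule for small steps

Set $B_t=\{1,\dots,b\}$ for $t<0$, and let

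$$
\xi_{i,t}=\mathbb 1(i\in B_t),\qquad M_{i,t}=(1-\beta_1)\sum_{j\ge0}\beta_1^j\xi_{i,t-j},\qquad V_{i,t}=(1-\beta_2)\sum_{j\ge0}\beta_2^j\xi_{i,t-j}.
$$

Note that $\sum_iV_{i,t}=b$. For $u\in[-2,2]^n$ put

$$
r=u-x,\qquad h=Lu,\qquad f=\lambda h/l,\qquad a=r+f .
$$

Then $|r_i|\le3$ and $|h_i|\le H:=4\Delta$. The scaled gradient $bg_i$ equals $a_i$ when $i$ is selected and $f_i$ otherwise. Define the *frozen step*

$$
s_{i,t}(u)=\frac{M_{i,t}a_i+(1-M_{i,t})f_i}{S_{i,t}},\qquad S_{i,t}^2=V_{i,t}a_i^2+(1-V_{i,t})f_i^2+\eta^2 .
$$

We drop indices when convenient and set $0/0=0$. Since $V_t\ge\beta_2^jV_{t-j}$ and $\beta_1\le\beta_2$,

$$
|s_t|\le\frac{M_t}{\sqrt{V_t}}+\frac{1-M_t}{\sqrt{1-V_t}},\qquad
\frac{M_t}{\sqrt{V_t}}\le(1-\beta_1)\sum_{j\ge0}\beta_1^{j/2}\frac{\xi_{t-j}}{\sqrt{V_{t-j}}}. \tag{A.1}
$$

The second inequality also holds for $(1-\xi,1-M,1-V)$. Its coefficients sum to at most $2$, and $V_t\ge(1-\beta_2)\xi_t$. Hence

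$$
|s_{i,t}|\le\frac4{\sqrt{1-\beta_2}},\qquad \sum_i\frac{M_{i,t}}{\sqrt{V_{i,t}}}\le\frac{2b}{\sqrt{1-\beta_2}}. \tag{A.2}
$$

**Lemma 1.** *If $\alpha^2N$ is small enough, then $\|u^{(t)}\|_\infty\le1+O_*(\alpha^2N)\le2$ for $t\le N$. Each step has size $O_*(\alpha)$, and for each fixed $j\ge0$,*

$$
u^{(t+j+1)}-u^{(t+j)}=-\alpha\big[s_{t+j}(u^{(t)})+O_*(\alpha+\beta_2^t)\big].
$$

*Proof.* Suppose the iterates up to time $t$ lie in $[-2,2]^n$. The gradients are then bounded, so each step is $O_*(\alpha)$ because $\epsilon>0$. The averaging weights decay geometrically. Replacing all earlier iterates by $u^{(t)}$ therefore changes $\hat m^{(t)}$ and $\hat v^{(t)}$ by $O_*(\alpha)$. Thus, for some $\hat M_i\in[0,1]$,

$$
u_i^{(t+1)}=u_i^{(t)}-\frac\alpha{\sqrt{\hat v_i^{(t)}+\epsilon}}\Big[\frac{\hat M_i}b(u_i^{(t)}-x_i)+\gamma(Lu^{(t)})_i\Big]+O_*(\alpha^2).
$$

If $\alpha(1+\gamma\Delta)\le\sqrt\epsilon$, the main term is a convex combination of $x_i$ and the entries of $u^{(t)}$. Induction gives the first claim.

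For the last claim, replace the iterates in $\hat m^{(t+j)}$ and $\hat v^{(t+j)}$ by $u^{(t)}$ in the same way. The finite weighted averages of $\xi$ differ from $M$ and $V$ by at most $\beta_2^t$. Finally, $m/\sqrt{v+\epsilon}$ is Lipschitz for bounded $m$ and $v\ge0$. ∎

For a $C^2$ function $F$ and a finite interval $\mathcal J$ of nonnegative integers, define

$$
e_t=\frac1n\mathbb EF(u^{(t)}),\qquad 
\mathcal D_t=\frac1{n|\mathcal J|}\sum_{j\in\mathcal J}\mathbb E\big\langle\nabla F(u^{(t)}),\,s_{t+j}(u^{(t)})\big\rangle .
$$

**Lemma 2.** *Suppose that $e_t\ge e^*$ implies $\mathcal D_t\ge c^*$, where $e^*$, $c^*>0$ and $\mathcal J$ do not depend on $t,\alpha,N$. Then $\overline{\mathbb E}F(\hat u)/n\le e^*$.*

*Proof.* Write $\mathcal J=\{j_0,\dots,j_1-1\}$. Lemma 1 and Taylor's formula give $e_{t+j_0}=e_t+O_*(\alpha)$ and

$$
e_{t+j_1}-e_{t+j_0}=-\alpha|\mathcal J|\,\big[\mathcal D_t+O_*(\alpha+\beta_2^t)\big].
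$$

Consider times spaced by $|\mathcal J|$, after a fixed initial period. The sequence falls by at least $\alpha c^*/2$ whenever it exceeds $e^*+O_*(\alpha)$, and it never rises by more than $O_*(\alpha)$ in one move. It is bounded and $\alpha N\to\infty$, so $e_N\le e^*+O_*(\alpha)$. ∎

### B. The effect of selecting a bin

Let $\mathcal F_t$ contain everything before step $t$. Let $\mathbb E_0$ denote conditional expectation given $\mathcal F_t$ when the indicators from time $t$ onwards are replaced by independent Bernoulli$(1/l)$ variables.

**Lemma 3.** *Suppose that $Y_i$ is determined by $\mathcal F_t$ and $\xi_{i,t},\dots,\xi_{i,t+W-1}$, and that $|Y_i|\le K$. For $0<\delta\le1$,*

$$
\mathbb E\Big[\sum_iY_i\,\Big|\,\mathcal F_t\Big]\ge\sum_i\mathbb E_0\big[Y_i-\delta|Y_i|\big]-\frac{2KW\log(n+1)}\delta .
$$

*Proof.* Given the past, a fixed $b$-set is a bin with probability $l/\binom nb$. It is selected with at most this probability. Under Bernoulli sampling it has probability at least $1/\big((n+1)\binom nb\big)$, because $b$ is a mode of $\mathrm{Bin}(n,1/l)$. The likelihood ratio over $W$ steps is therefore at most $(n+1)^{2W}$. Jensen's inequality gives

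$$
\exp\Big(-\frac\delta K\,\mathbb E\Big[\sum_iY_i\,\Big|\,\mathcal F_t\Big]\Big)\le(n+1)^{2W}\prod_i\mathbb E_0e^{-\delta Y_i/K}.
$$

Use $e^{-y}\le1-y+\delta|y|$ for $|y|\le\delta$, and take logarithms. ∎

### C. A single agent under independent selection

In this subsection and the next, put

$$
\beta=\beta_2=1-\frac\kappa l,\qquad \nu=\min\Big(1,\frac2\kappa\Big),\qquad \rho_l=\frac1{l\Gamma_l-1},\qquad \pi_l=\frac{\mathfrak m_{1/2}}{\sqrt{\kappa l}} .
$$

Build $(M,V)$ at time $0$ from an infinite independent Bernoulli$(1/l)$ sequence, and define

$$
P(\rho)=\mathbb E\frac M{\sqrt{V+\rho^2(1-V)}},\qquad Q(\rho)=\mathbb E\frac{\rho(1-M)}{\sqrt{V+\rho^2(1-V)}} .
$$

On $[0,\infty]$, $P$ is nonincreasing and $Q$ is nondecreasing.

**Lemma 4.** *As $l\to\infty$, we have $P(\omega\rho_l)/\pi_l\to1$ and $Q(\omega\rho_l)/\pi_l\to\omega^\nu$, uniformly for $\omega\in[0,2]$.*

*Proof.* By monotonicity it suffices to fix $\omega$. Put $\rho=\omega\rho_l$ and $D_l=\sum_{j\ge0}\beta^j\xi_{-j}$. The Laplace transforms satisfy

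$$
\prod_{j\ge0}\Big(1-\frac{1-e^{-s\beta^j}}l\Big)\to\exp\Big(-\int_0^\infty(1-e^{-se^{-\kappa y}})\,dy\Big),
$$

so $D_l\Rightarrow D$. Moreover,

$$
V+\rho^2(1-V)=(1-\rho^2)(1-\beta)(D_l+\tau^2),\qquad \tau=\frac\rho{\sqrt{(1-\rho^2)(1-\beta)}}=\frac{(1+o(1))\,\omega}{\Gamma_l\sqrt{\kappa l}} .
$$

Expanding $M$ gives

$$
P(\rho)=\frac{1+o(1)}{\sqrt{\kappa l}}\sum_{j\ge0}(1-\beta_1)\beta_1^j\,\mathbb E\big[(D_l+\tau^2)^{-1/2}\mid\xi_{-j}=1\big].
$$

Given $\xi_{-j}=1$, we have $D_l\ge\beta^j$ and $D_l\Rightarrow1+D$. The $j$-th summand is at most $\beta_1^{j/2}$, so dominated convergence gives $P(\rho)\sim\pi_l$.

For $Q$ we may assume $\omega>0$. We have

$$
Q(\rho)=\mathbb E\frac\tau{\sqrt{D_l+\tau^2}}-\rho P(\rho).
$$

Write $D_l=\beta^JR$, where $J$ is the age of the latest selection. The factor $R$ is independent of $J$ and has the law of $1+\beta D_l$. Represent $J=\lfloor\log Z/\log(1-1/l)\rfloor$ with $Z$ uniform on $(0,1)$. Uniformly on $Z\ge1/l$, we have $\beta^J=(1+o(1))Z^\kappa$. The remaining event contributes at most $1/l$. Therefore

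$$
Q(\rho)=(1+o(1))\,\mathbb E\,\Theta(\tau/\sqrt R)+O(1/l),\qquad \Theta(q)=\int_0^1\frac{q\,dy}{\sqrt{y^\kappa+q^2}} .
$$

The function $\Theta$ is increasing, and as $q\to0$,

$$
\Theta(q)\sim\begin{cases}2q/(2-\kappa),&\kappa<2,\\ q\log(1/q),&\kappa=2,\\ q^{2/\kappa}\int_0^\infty(1+y^\kappa)^{-1/2}dy,&\kappa>2.\end{cases}
$$

Hence $\Theta(\tau/\sqrt R)/\Theta(\tau)$ is at most one and tends to $R^{-\nu/2}$, uniformly for bounded $R\ge1$. It follows that

$$
Q(\rho)=(\mathfrak m_{\nu/2}+o(1))\,\Theta(\tau)+O(1/l).
$$

Substituting $\tau$ and $\Gamma_l$ gives $Q(\rho)\sim\omega^\nu\pi_l$ in each of the three cases. ∎

### D. Proof of Theorem 1

Let $u^\circ=(I+\Lambda L)^{-1}x$ and $F(u)=\frac12(u-u^\circ)^\top(I+\Lambda L)(u-u^\circ)$. Then

$$
z:=\nabla F=r+\Lambda h=a+f/\rho_l,\qquad \|z\|^2\ge2F\ge\|u-u^\circ\|^2 .
$$

For large $l$, we have $|a_i|\le4$ and $|z_i|\le C$.

*Step 1: the ideal drift.* Fix an agent with $z\ne0$. Let $s^*$ be its frozen step under the independent sequence of Subsection C, with $\eta=0$. Writing $y_-=\max(-y,0)$, we claim that

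$$
\mathbb E\,zs^*\ge\pi_l(cz^2-o(1)),\qquad \mathbb E(zs^*)_-\le C\pi_l. \tag{A.3}
$$

Define $\omega\in[0,\infty]$ by $|f/a|=\omega\rho_l$. The two terms of $s^*$ have the signs of $a$ and $f$. Their mean absolute values are $P(\omega\rho_l)$ and $Q(\omega\rho_l)$. Apply Lemma 4 in three cases.

- If $\omega\ge2$, then $z$ has the sign of $f$, and $\mathbb Ezs^*\ge|z|\big(Q(2\rho_l)-P(0)\big)\ge c\pi_l|z|$.
- If $\omega<2$ and $af\ge0$, then $\mathbb Ezs^*\ge(1-o(1))\pi_l|z|$.
- If $\omega<2$ and $af<0$, then $|z|=|a||1-\omega|$ and $\mathbb Ezs^*=\pi_l|z|\big(|1-\omega^\nu|+o(1)\big)$. Here $|1-\omega^\nu|\ge\nu|1-\omega|/2\ge\nu|z|/8$.

Since $z$ is bounded, the first inequality follows. At most one term of $s^*$ has sign opposite to $z$. Its mean absolute value is at most $Q(\rho_l)$ if $\omega\le1$, and at most $P(0)$ otherwise. This proves the second.

*Step 2: removing the past and the stabilizer.* Let $W=\lceil(4+6/\kappa)\,l\log l\rceil$ and $\mathcal J=\{W,\dots,2W-1\}$. Fix $j\in\mathcal J$. Under $\mathbb E_0$, couple $s=s_{i,t+j}(u^{(t)})$ with $s^*$ so that their latest $W$ indicators agree. Their values of $M$ then differ by at most $\beta^W$, as do their values of $V$.

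With probability at least $1-2l^{-2}$, the latest $\lceil2l\log l\rceil$ indicators include both a zero and a one. On this event, both values of $V$ and of $1-V$ are at least $l^{-2\kappa-2}$ for large $l$.

Put $q=\sqrt{a^2+f^2}$. The two numerators are at most $q$ in absolute value and differ by at most $2q\beta^W$. On the event above, the denominators are at least $ql^{-\kappa-1}$ and differ by at most $\eta+q\beta^{W/2}$. Hence

$$
|s-s^*|\le l^{2\kappa+2}\big(3\beta^{W/2}+\eta/q\big).
$$

Now $\beta^{W/2}\le l^{-2\kappa-3}$, $|z|\le\min(C,\,ql\Gamma_l)$, and $\Gamma_l\le l^\kappa$ for large $l$. The assumption on $\eta$ gives $|z||s-s^*|\le C/l$. By (A.2), the exceptional event contributes $O(l^{-3/2})$ in expectation. Both errors are $o(\pi_l)$, so (A.3) also holds for $s$ under $\mathbb E_0$.

*Step 3: returning to the median bin.* Set

$$
Y_i=\frac1W\sum_{j\in\mathcal J}z_i\,s_{i,t+j}(u^{(t)}),
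$$

with $z$ evaluated at $u^{(t)}$. Within any $l$ consecutive steps, the $k$-th selection of an agent has $V\ge k(1-\beta)\beta^l\ge ck/l$. The sum of $\xi/\sqrt V$ over these steps is thus at most $\sum_{k\le l}\sqrt{l/(ck)}\le Cl$. The same holds for $(1-\xi)/\sqrt{1-V}$. By (A.1), $|Y_i|\le C$ for every selection sequence.

Apply Lemma 3 with window $2W$ and a fixed $\delta\le1/2$. Since $Y-\delta|Y|=(1-\delta)Y-2\delta Y_-$, Steps 1 and 2 give

$$
\mathcal D_t\ge\pi_l\big(ce_t-C\delta-o(1)\big)-\frac{Cl\log^2n}{\delta n}.
$$

The last term is $o(\pi_l)$ because $l^{3/2}\log^2n=o(n)$. Lemma 2 yields $\overline{\mathbb E}F(\hat u)/n\le C\delta+o(1)$. Let $\delta\to0$. ∎

### E. Proof of Theorem 2

Let $F$ be the stated objective minus its minimum. Truncating to $[-1,1]$ cannot increase $F$, so $u^\circ\in[-1,1]^n$. Since $\Psi''\ge c$ on $[-3,3]$, the gradient $z=\Psi'(r)+\lambda h$ satisfies

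$$
\|z\|^2\ge2cF\ge c^2\|u-u^\circ\|^2
$$

on $[-2,2]^n$. Its entries are bounded there.

Fix an integer $W$, take $\mathcal J=\{W\}$, and put $t'=t+W$. At time $t'$, with the state frozen at $u^{(t)}$,

$$
\eta s_i=(M_ir_i+f_i)\frac\eta{S_i},\qquad \frac\eta{S_i}=\Big(1+\frac{V_ir_i^2}{\eta^2}\Big)^{-1/2}+O(1/l).
$$

We have $l\eta\mathcal D_t=\frac1b\mathbb E\sum_iz_i\eta s_i$. Because $\sum_iV_i=b$, the terms containing $f_i$ contribute $\frac\lambda n\mathbb E\langle z,h\rangle+O(1/l)$. The others contribute

$$
(1-\beta_1)\sum_{j\ge0}\beta_1^j\ \frac1b\,\mathbb E\sum_i\xi_{i,t'-j}\,z_ir_i\frac\eta{S_i}.
$$

The part with $j>W$ is $O(\beta_2^W)$.

Apply Lemma 3, with $\delta=1$, to minus the indicator that an agent is selected at least twice in $[t,t']$. The expected number of such agents is at most

$$
2n(W+1)^2/l^2+2(W+1)\log(n+1)=o(b).
$$

Every other agent selected at time $t'-j$, $j\le W$, has $V_i=(1-\beta_2)\beta_2^j+O(\beta_2^W)$. For these agents, $r_i\eta/S_i=\chi_j(r_i)+O(\beta_2^W+1/l)$. A second application of Lemma 3 gives

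$$
\frac1b\,\mathbb E\sum_i\xi_{i,t'-j}\,z_i\chi_j(r_i)\ge\frac1n\,\mathbb E\sum_iz_i\chi_j(r_i)-C\delta-\frac{C\log n}{\delta b}.
$$

Summing over $j$, we obtain

$$
l\eta\,\mathcal D_t\ge\tfrac1n\mathbb E\|z\|^2-C(\delta+\beta_2^W)-o(1).
$$

Apply Lemma 2 and let $n\to\infty$. Then let $\delta\to0$ and $W\to\infty$. ∎

### F. Proofs of Corollaries 1.1 and 2.1

Let $u^*$ be a column of $U^*$. In both settings we claim that

$$
\|u^\circ-x\|^2\le A_0\big(n\sigma^2+\lambda u^{*\top}Lu^*\big).
$$

In Theorem 1, $u^\circ$ minimizes $\|u-x\|^2+\Lambda u^\top Lu$. Comparing with $u^*$ gives the claim with $A_0=2/(2-\kappa)$.

In Theorem 2, take $A_0=1+2\sqrt{1-\beta_2}/\eta$. We have $\Psi(r)\le r^2/2$ everywhere and $\Psi(r)\ge r^2/(2A_0)$ for $|r|\le2$. The same comparison applies.

Both theorems are uniform over columns, so averaging gives

$$
\overline{\mathbb E}\,\tfrac1{nd}\|\hat U-X\|_F^2\le A_0(\sigma^2+\lambda\mathcal R)+o(1).
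$$

The median of nonnegative numbers is at most twice their mean. Each of the two errors is therefore at most $\frac4{nd}\|\hat U-X\|_F^2+2\sigma^2$. Since $A_0\ge1$, the factor $6A_0$ suffices. ∎

### G. Proofs of Theorems 3 and 4

Take $F=\frac12u^\top Lu$. Then $\nabla F=h$, and $F\le\|h\|_1$ on $[-2,2]^n$. Minkowski's inequality gives $S_i\le|f_i|+3\sqrt{V_i}+\eta$. Together with (A.2), this shows that at every time

$$
\frac1n\langle h,s\rangle\ge\frac1n\sum_i\frac{(1-M_i)\,h_i^2}{|h_i|+(3\sqrt{V_i}+\eta)\,l/\lambda}-\frac{2H}{\sqrt{\kappa l}}. \tag{A.4}
$$

*Proof of Theorem 3.* Fix an integer $J$. Take $\mathcal J=\{(J+1)l-1\}$ and $h=Lu^{(t)}$, and set $t_j=t-1+(J+1-j)l$. For $1\le j\le J$, let $p_{ij}$ indicate that $i$ is selected in $(t_{j+1},t_j]$. Let $q_{ij}$ indicate that it is not selected in $(t_j,t_0]$.

For each $i$, at most one product $p_{ij}q_{ij}$ equals one. In that case $V_{i,t_0}\le e^{-2j}V_{i,t_j}$, because $\kappa\ge2$. For large $n$ we also have $M_{i,t_0}\le1/2$ and $H+\eta l/\lambda\le3e^{-J}\sqrt l/\lambda$. Inequality (A.4) at time $t_0$ gives

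$$
\sqrt l\,\mathcal D_t\ge\frac\lambda6\sum_{j=1}^J\frac{e^j}n\,\mathbb E\sum_iy_{ij}q_{ij}-2H,\qquad y_{ij}=\frac{p_{ij}h_i^2}{1+\sqrt{lV_{i,t_j}}} .
$$

The variables $y_{ij}$ are bounded and $\mathcal F_{t_j+1}$-measurable. Use Lemma 3 with $\delta=1/2$, once from time $t_j+1$ and once from time $t_{j+1}+1$. Its error terms, divided by $n$, are $O(J\log n/b)=o(1)$. Thus

$$
\frac1n\mathbb E\sum_iy_{ij}q_{ij}\ge\frac{e^{-j}}{2n}\mathbb E\sum_iy_{ij}-o(1),\qquad \frac1n\mathbb E\sum_ip_{ij}|h_i|\ge\frac{e_t}4-o(1).
$$

Since $\frac1n\sum_i(1+\sqrt{lV_{i,t_j}})\le2$, Cauchy–Schwarz gives

$$
\frac1n\mathbb E\sum_iy_{ij}\ge\frac12\Big(\frac1n\mathbb E\sum_ip_{ij}|h_i|\Big)^2 .
$$

Combining these bounds,

$$
\sqrt l\,\mathcal D_t\ge\frac{\lambda J}{384}\,e_t^2-2H-o(1).
$$

By Lemma 2, $\limsup_n\overline{\mathbb E}F(\hat u)/n\le CJ^{-1/2}$. Let $J\to\infty$. ∎

*Proof of Theorem 4.* Take $\mathcal J=\{0\}$, $\lambda_1=\min(\lambda,1)$ and

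$$
T=\Big\lceil\frac{4l}\kappa\log\frac\kappa{\lambda_1}\Big\rceil,\qquad\text{so that}\qquad \beta_2^{T/2}\le(\lambda_1/\kappa)^2 .
$$

Let $G$ be the set of agents not selected in $(t-T,t]$. At most $bT$ agents lie outside $G$, so

$$
y:=\frac1n\sum_{i\in G}|h_i|\ge\frac Fn-\frac{HT}l .
$$

For $i\in G$ we have $M_{i,t}\le1/2$ and $V_{i,t}=\beta_2^TV_{i,t-T}$. Also $\frac1n\sum_i\sqrt{V_{i,t-T}}\le l^{-1/2}$. Put

$$
\zeta=\frac{3\beta_2^{T/2}\sqrt l+\eta l}\lambda,\qquad q=\frac{4H}{\sqrt{\kappa l}} .
$$

Apply Cauchy–Schwarz to the sum over $G$ in (A.4), and then Jensen's inequality to the convex function $y^2/(y+\zeta)$. This gives

$$
2\mathcal D_t\ge\frac{(\mathbb Ey)^2}{\mathbb Ey+\zeta}-q .
$$

The right side increases with $\mathbb Ey$ and is positive at $\mathbb Ey=q+\sqrt{q\zeta}$. By Lemma 2,

$$
\overline{\mathbb E}F(\hat u)/n\le HT/l+q+\sqrt{q\zeta}.
$$

Finally, $\kappa\le l$ gives

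$$
\frac Tl\le\frac{1+4\log(\kappa/\lambda_1)}\kappa,\qquad q\le\frac{4H}\kappa,\qquad q\zeta\le\frac{12H}{\kappa^2}+\frac{4H\eta}{\lambda\sqrt{1-\beta_2}} .
$$

These imply the stated bound. The only property of the selection used was $|B_t|=b$. ∎

### H. Proof of Theorem 5

Let $x$ be the second column. Call agent $i$ *displaced* if $|\hat u_i-x_i|\ge2/5$.

On $\mathcal G$, at least half the bins of some partition have mean squared residual below $1/25$, since $d=2$. Fewer than a quarter of the agents in each such bin are displaced. Thus $\mathcal G$ implies that at most a fraction $1/8+1/2=5/8$ of all agents are displaced.

For (a), direct calculation gives $Lx=\theta x$, and the choice of $\lambda$ gives $\Lambda=1/\theta$. The limit in Theorem 1 is therefore $x/2$. With long-run probability tending to one, a fraction at least $2/3-o(1)$ of the agents is displaced, which excludes $\mathcal G$.

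For (b) and (c), call a triangle *tight* if its three fitted values have range at most $1/5$. A tight triangle has at least two displaced agents, because its observations are at least one apart. Every other triangle contributes at least $e^{-4\phi}/25$ to $\hat u^\top L\hat u$.

If $\frac1n\hat u^\top L\hat u\le e^{-4\phi}/1500$, then at least $19/20$ of the triangles are tight. A fraction at least $19/30>5/8$ of the agents is then displaced. Markov's inequality gives

$$
\overline{\mathbb P}(\mathcal G)\le1500\,e^{4\phi}\ \overline{\mathbb E}\,\tfrac1n\hat u^\top L\hat u .
$$

Part (b) follows from Theorem 3. Under the hypotheses of (c), with $c\le1/3$, Theorem 4 bounds the last expectation by an absolute constant times $c\log(1/c)+c+\sqrt c$. Choosing $c=c(\phi)$ small enough proves (c). ∎
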